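# Almost metric dissimilarities obeying Huygens' weak principle can be far from Euclidean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among product dissimilarities, only the chi-square is both Euclidean embeddable and compatible with Huygens' weak principle (Bavaud 2002). We ask whether this conflict reduces to a failure of the triangle inequality. For continuous quotient dissimilarities it does, quantitatively. For dissimilarities built on pairs of columns it does not. Given ε > 0 and N, we construct an aggregation-invariant dissimilarity which obeys the weak principle exactly, lies within a factor 1+ε of a squared distance, and is Euclidean within 1+ε on any N rows. Yet on suitable tables with n rows and three columns, every Euclidean representation errs by a factor at least c(ε,N) ln n. Among continuous dissimilarities obeying the principle and lying within a fixed factor of a squared distance, the example is extremal: the effect cannot occur with ε = 0 or with two columns, and ln n is the fastest possible growth for a fixed number of columns.

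## 1 Introduction and notations

Consider a contingency table with $n$ rows and $m$ columns, given by real relative frequencies $f_{jk}\ge 0$ with positive margins $\rho^*_j$ and $\rho_k$. Row $j$ is described by its *quotient profile* $q_j$, with components $q_{jk}:=f_{jk}/(\rho^*_j\rho_k)$. These profiles lie in the simplex

$$Q_\rho:=\Big\{q\in[0,\infty)^m:\ \sum_k\rho_kq_k=1\Big\},$$

and their mean $\sum_j\rho_j^*q_j$ is $\mathbf 1=(1,\dots,1)$. Conversely, every finite weighted family in $Q_\rho$ with mean $\mathbf 1$ comes from a table.

A *dissimilarity* is a symmetric non-negative function of two points which vanishes on the diagonal. Dissimilarities between profiles are defined on the whole of $Q_\rho$, and are assumed continuous throughout.

**Definition 1** A dissimilarity $D$ is **Euclidean embeddable** on a finite set if its values there are the squared distances of a Euclidean configuration. It is **aggregation invariant** if merging two proportional columns does not alter it. It obeys **Huygens' weak principle** if, in every table,

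$$\sum_{jj'}\rho^*_j\rho^*_{j'}\,D(q_j,q_{j'})=2\sum_j\rho^*_j\,D(q_j,\mathbf 1).\tag{1}$$

The chi-square dissimilarity $D^\chi(q,q')=\sum_k\rho_k(q_k-q'_k)^2$ has all three properties. Bavaud (2002) introduced the quotient dissimilarities $\sum_k\rho_kF(q_k,q_k')$, which are aggregation invariant. He proved that in their product subclass, (1) and Euclidean embeddability hold together only for $D^\chi$.

How far can this conflict go, and what causes it? One obstacle to Euclidean representation is that $\sqrt D$ may violate the triangle inequality. For quotient dissimilarities obeying (1), there is no other: being within a factor $\kappa$ of a squared distance implies being within the same factor of a Euclidean embeddable dissimilarity. For $\kappa=1$, this holds for every dissimilarity obeying (1) (theorem 1).

Our main result (theorem 3) shows that the implication fails for every $\kappa>1$ once the summand may involve two columns instead of one. The error of the best Euclidean representation then grows like $\ln n$, already with three columns. By theorem 1, this rate is optimal for fixed $\kappa$ and $m$.

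The example is a symmetrized Bregman divergence $\langle q-q',\nabla\Psi(q)-\nabla\Psi(q')\rangle$. Exact metrics derived from Bregman divergences were studied by Chen, Chen and Rao (2008) and by Acharyya, Banerjee and Boley (2013). Abdullah, Moeller and Venkatasubramanian (2012) obtained a reverse triangle inequality, relaxed triangle inequalities and covering bounds for divergences that are sums over coordinates.

The closest constructions come from metric geometry. Semmes (1996) and Laakso (2002) deformed Euclidean distance by a weight so as to prevent bi-Lipschitz embeddings, in Laakso's case from the plane into Hilbert space. We borrow Laakso's branching pattern, together with the quadrilateral argument which bounds its distortion (Lang and Plaut 2001; Newman and Rabinovich 2003). What is new is the realization of such a pattern by a convex potential, so that (1) is exact, with an arbitrarily small error in the triangle inequality along chains of any length.

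## 2 Main results

**Definition 2** A **quotient dissimilarity of order $r$** has the form

$$D(q,q')=\sum_{k_1,\dots,k_r}\rho_{k_1}\cdots\rho_{k_r}\,F\big((q_{k_1},\dots,q_{k_r}),(q'_{k_1},\dots,q'_{k_r})\big),$$

where $F$ is a continuous dissimilarity on $[0,\infty)^r$ not depending on $\rho$.

Order one is Bavaud's class, with $F$ continuous. At every order, $D(q,q')$ depends only on the distribution of $(q_k,q'_k)$ under $\rho$, so $D$ is aggregation invariant.

**Definition 3** The **metric defect** $\mu(D;X)$ of $D$ on a set $X$ is the infimum of the $\kappa\ge1$ such that $d^2\le D\le\kappa d^2$ for some pseudo-distance $d$ on $X$. For finite $X$, the **Euclidean defect** $\eta(D;X)$ is the same infimum with $d^2$ required to be Euclidean embeddable.

Thus $\eta$ is the square of the usual Euclidean distortion of $\sqrt D$.

**Remark 1** We have $\mu(D;X)\le\kappa$ iff every chain $x_0,\dots,x_p$ in $X$ satisfies

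$$\sqrt{D(x_0,x_p)}\le\sqrt\kappa\,\sum_{j=1}^p\sqrt{D(x_{j-1},x_j)}.\tag{2}$$

For sufficiency, take for $d$ the infimum of such sums. A bound on either defect is preserved by composition with a map. A common bound is also preserved by non-negative combinations $\sum_jc_jD_j$, as one sees by taking $d=(\sum_jc_jd_j^2)^{1/2}$.

**Property 1** *Let $D$ be a dissimilarity on a finite-dimensional convex set $Q$, and $o$ a relative interior point. Identity (1), with $o$ in place of $\mathbf 1$, holds for all weighted families of mean $o$ iff*

$$D(x,y)=\langle x-y,\,G(x)-G(y)\rangle\tag{3}$$

*for some map $G$ from $Q$ to its direction space.*

*Proof:* Put the origin at $o$. Under (3), both sides of (1) equal $2\sum_j\rho_j^*\langle q_j,G(q_j)\rangle$.

Conversely, extend $B(x,y):=\frac12\big(D(x,0)+D(y,0)-D(x,y)\big)$ bilinearly to finitely supported signed measures on $Q$. By (1), $B(\sigma,\sigma)=0$ for positive measures $\sigma$ with zero first moment. By polarization, $B(\sigma,\sigma')=0$ for any two such measures. This extends to signed measures with zero first moment. Indeed, if the positive and negative parts both have moment $v$, add to each a mass $1/t$ at $-tv$, with $t>0$ small.

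Choose signed measures $\sigma_x$ with first moment $x$, depending linearly on $x$, and write $[x]$ for the unit mass at $x$. Define $G$ by $\langle x,G(y)\rangle:=2B(\sigma_x,[y])-B(\sigma_x,\sigma_y)$. Then $B([x]-\sigma_x,[y]-\sigma_y)=0$ reads $2B(x,y)=\langle x,G(y)\rangle+\langle y,G(x)\rangle$. Since $D(x,y)=B(x,x)+B(y,y)-2B(x,y)$, (3) follows. □

**Theorem 1.** *Let $D$ obey Huygens' weak principle on $Q_\rho$, with $\mu(D;Q_\rho)\le\kappa$, and let $X\subset Q_\rho$ consist of $n\ge2$ profiles.*

a) *If $\kappa=1$, then $D$ is Euclidean embeddable on $X$.*

b) *If $m=2$, then $\eta(D;X)\le\kappa$. The same holds for any $m$ if $D$ is of order one and satisfies the hypotheses for all $\rho$.*

c) *In all cases, $\eta(D;X)\le C\kappa\,m\ln(2\kappa)\ln n$, where $C$ is an absolute constant.*

*Proof:* Along a line $x+tv$, formula (3) becomes $(t-t')(g(t)-g(t'))$, where $g(t):=\langle v,G(x+tv)\rangle$ is non-decreasing. Hence

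$$D(x,x+tv)\le t\,D(x,x+v)\qquad(0\le t\le1),\tag{4}$$

$$\sqrt{D(x,y)}+\sqrt{D(y,z)}\le\sqrt{D(x,z)}\qquad(y\in[x,z]).\tag{5}$$

Inequality (5) is Cauchy-Schwarz; it is lemma 4.3 of Abdullah et al. (2012).

a) Equality holds in (5), so $g$ is affine on every line. Take $x$ in the relative interior, $y\in Q_\rho$ and $0<\lambda<1$. Put $p:=(1-\lambda)x+\lambda y$ and $U:=(1-\lambda)G(x)+\lambda G(y)-G(p)$. By (3), for every $z$,

$$(1-\lambda)D(z,x)+\lambda D(z,y)-\lambda(1-\lambda)D(x,y)=D(z,p)+\langle p-z,U\rangle.$$

The left side is non-negative, by the triangle inequality for $\sqrt D$ and Cauchy-Schwarz. At $z=p+tU$, the right side is $O(t^2)-t|U|^2$, so $U=0$. Thus $G$ is affine on $Q_\rho$, and $D(x,y)$ is a non-negative quadratic form in $x-y$.

b) On an interval, let $l(t,t')$ be the infimum of the sums in (2) over subdivisions of $[t,t']$. By (5), refining a subdivision does not increase its sum. So $l$ is additive, that is, $l(t,t')=|f(t)-f(t')|$ for some $f$. By (2), $l^2\le D\le\kappa l^2$. This settles the case $m=2$.

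For order one, it suffices to apply the same argument to $F$ on $[0,\infty)$ and to sum over columns. We must check that $F$ satisfies (3) and (2).

Any list of non-negative numbers with average 1 is the list of quotients in each row and column of a circulant table. So $F$ obeys (1) for equal weights, hence for rational weights, and by continuity for all weights. Property 1 gives $F(t,t')=(t-t')(g(t)-g(t'))$, with $g$ continuous since $F$ is. Now take $\rho=(\beta,1-\beta)$. Profiles with first components $t,t'$ have dissimilarity $\beta F(t,t')+o(\beta)$ as $\beta\to0$. Hence (2) passes to $F$.

c) Let $d^2\le D\le\kappa d^2$. Open $d$-balls $B_d(x,r)$ are relatively open in $Q_\rho$, so they have positive volume. By (4), the homothety with center $x$ and ratio $t:=1/(144\kappa)$ maps $B_d(x,3r)$ into $B_d(x,r/4)$.

Suppose that $x_1,\dots,x_p\in B_d(x,r)$ are at mutual distances at least $r/2$. The balls $B_d(x_j,r/4)$ are disjoint subsets of $B_d(x,5r/4)$. Each fills at least a fraction $t^{m-1}$ of it, because $B_d(x,5r/4)\subset B_d(x_j,3r)$. Hence $p\le\lambda:=(144\kappa)^{m-1}$, and every ball of $(X,d)$ is covered by $\lambda$ balls of half its radius.

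Krauthgamer, Lee, Mendel and Naor (2005) proved that an $n$-point metric space with this *doubling* property has Euclidean distortion $O(\sqrt{\ln\lambda\,\ln n})$. Applying this after identifying points at distance zero gives the claim. □

We now build the example, first in the plane $\mathbb C$, with $z=x+\mathrm iy$. Let $\alpha>0$ be smaller than a suitable absolute constant, and put $h:=\alpha^3$ and $\theta:=\sin2\alpha$. From here to the end of the section, $C$ and $O(\cdot)$ refer to absolute constants.

**Definition 4** Put

$$a:=\tfrac12-2h(1+\cos\alpha),\quad b:=a+4h,\quad b':=b+4h\cos\alpha=1-a,\quad u_\pm:=b+2h\exp(\pm\mathrm i\alpha).$$

The **pattern** consists of nine edges $e$ with weights $w_e$:

- the two *outer* edges $[0,a]$ and $[b',1]$, of weight 1;
- the edges $[a,a+h]$, $[a+h,a+3h]$, $[a+3h,b]$, of weights $1+\theta$, $1-\theta$, $1+\theta$;
- the four edges $[b,u_\pm]$ and $[u_\pm,b']$, of weight 1.

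The last seven edges are called *central*. Let $r_e$ be the length of $e$, and $\ell_e:=r_e\sqrt{w_e}$. Let $A_e$ be the direct similarity sending $0$ and $1$ to the left and right ends of $e$. The **cells** are the images $L_e:=A_eL$ of the lozenge

$$L:=\{z:\ |y|\le\tan(\alpha/2)\min(x,1-x)\}.$$

**Remark 2** Since $\sqrt{1\pm\theta}=\cos\alpha\pm\sin\alpha$, the three edges from $a$ to $b$ have total $\ell$-length $4h\cos\alpha$. This saving exactly pays for the detour through $u_\pm$: *both paths from $0$ to $1$ have $\ell$-length 1*.

Seen from either end of its edge, a cell lies within an angle $3\alpha/2$ of the horizontal. Cells are contained in $L$, and meet only at common ends of edges. The central cells lie within $10h$ of the point $\frac12$. The disc $\Omega:=\{|z-\frac12|\le20h\}$ is at distance at least $\alpha/8$ from the complement of $L$.

The next lemma provides a potential producing the weights $w_e$. It also provides a map which flattens both paths onto the axis, and which will rule out shortcuts.

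**Lemma 1** *There exist a $C^1$ function $\varphi:\mathbb C\to\mathbb R$ and a map $\Pi:\mathbb C\to\mathbb C$ such that:*

- *$\nabla\varphi$ is $C\alpha$-Lipschitz and $\Pi$ is $(1+C\alpha)$-Lipschitz;*
- *$\varphi=0$, $\nabla\varphi=0$ and $\Pi z=z$ outside $\Omega$ and on the outer cells;*
- *for $z,z'\in L_e$, we have $\nabla\varphi(z)-\nabla\varphi(z')=(w_e-1)(z-z')$ and $|\Pi z-\Pi z'|\le\sqrt{w_e}\,|z-z'|$.*

*Proof:* Fix a function $P$, homogeneous of degree 2 and smooth away from 0, equal to $|z|^2/2$ for $x\ge|y|$ and to 0 for $x\le-|y|$. Its gradient is Lipschitz. Fix also a smooth cut-off $\gamma$, equal to 1 for $|z|\le10$ and to 0 for $|z|\ge20$. Put

$$\varphi(z):=\theta\,\gamma\Big(\frac{z-1/2}{h}\Big)\big[P(z-a)-2P(z-a-h)+2P(z-a-3h)-P(z-b)\big].$$

On $\Omega$, the bracket is $O(h^2)$, and its gradient is $O(h)$ and $C$-Lipschitz. So $\nabla\varphi$ is $C\alpha$-Lipschitz. The bracket vanishes on the first cell, and is quadratic with Hessians $I,-I,I$ on the next three. It vanishes on the cells to the right of $b$, because

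$$|\zeta|^2-2|\zeta-h|^2+2|\zeta-3h|^2-|\zeta-4h|^2=0\qquad\text{for all }\zeta.$$

This proves the claims on $\varphi$.

Let $\nu(z):=\max\{0,\min(x-a,b'-x)-|y|\}$. This function is 2-Lipschitz, and vanishes outside $\Omega$ and on the outer cells. On the central cells, $\nu\ge\frac12\min(x-a,b'-x)$ and $|y|\le4\alpha\nu$.

On a central cell $L_e$, define $t(z)$ as $\ell_e\operatorname{Re}A_e^{-1}z$ plus the $\ell$-length of the path from 0 to the left end of $e$. Then $t$ is $\sqrt{w_e}$-Lipschitz on $L_e$, is consistent at common ends, and satisfies $t(\bar z)=t(z)$. The function $\tau:=t-x$ has gradient $O(\alpha)$ on each central cell. By remark 2, $\tau(a)=\tau(b')=0$.

Consider the union of the five central cells along the upper path. Any two of its points are joined inside it by a broken line, through the intermediate edge ends, at most twice as long as their distance. So on this union $\tau$ is $C\alpha$-Lipschitz, and $|\tau|\le C\alpha\nu$. We may therefore set $\tau:=0$ on $\{\nu=0\}$, and extend $\tau$ from these two sets to a $C\alpha$-Lipschitz function on the plane. Define

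$$\Pi z:=x+\tau(x+\mathrm i|y|)+\mathrm i\operatorname{sgn}(y)\max\{0,|y|-4\alpha\nu(z)\}.$$

The increments of its real and imaginary parts are at most $|x-x'|+C\alpha|z-z'|$ and $|y-y'|+C\alpha|z-z'|$. So $\Pi$ is $(1+C\alpha)$-Lipschitz. It is the identity where $\nu=0$, and equals $t$ on the central cells. □

Let $V_0:=\{0,1\}$ and $V_{s+1}:=\bigcup_eA_eV_s$. Then $V_s\subset V_{s+1}\subset L$ and $|V_s|\le2\cdot9^s$.

**Theorem 2.** *There is a strictly convex $C^1$ function $\psi$ on the plane, equal to $|z|^2/2$ outside $L$, such that $\Delta(z,z'):=\langle z-z',\nabla\psi(z)-\nabla\psi(z')\rangle$ satisfies:*

a) *$\Delta(A_ez,A_ez')=\ell_e^2\,\Delta(z,z')$ for all edges $e$ and all $z,z'\in L$;*

b) *$\mu(\Delta;\mathbb C)\le1+C\alpha$;*

c) *$\eta(\Delta;X)\le1+C\alpha N^2$ if $|X|\le N$ and $\alpha N^2$ is below a suitable absolute constant;*

d) *$\eta(\Delta;V_s)\ge1+2\alpha^5s$ for all $s$.*

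*Proof:* Let $\delta(z)$ be the distance from $z$ to the complement of $L$, and put $\bar\delta(z):=\max_e\operatorname{dist}(z,\mathbb C\setminus L_e)$. Both functions are 1-Lipschitz, and $\bar\delta\le\delta$. Call $z,z'$ *separated* if no cell contains both. In that case $\bar\delta(z)$ and $\bar\delta(z')$ are at most $|z-z'|$.

*Construction and part a).* Starting from $\varphi_0:=0$ and $\Pi_0:=\mathrm{id}$, define

$$\varphi_{s+1}:=\varphi+\sum_e\ell_e^2\,\varphi_s\circ A_e^{-1},\qquad \Pi_{s+1}:=\Pi\circ T_s,$$

where $T_s:=A_e\Pi_sA_e^{-1}$ on $L_e$, and $T_s$ is the identity off the cells. We claim that

$$|\nabla\varphi_s(z)|\le\alpha\delta(z),\qquad|\Pi_sz-z|\le\alpha\delta(z).\tag{6}$$

Assume (6) at step $s$. Then $T_s$ is well defined and maps each cell into itself. For $z\in L_e$,

$$|\nabla\varphi_{s+1}(z)-\nabla\varphi(z)|\le w_e\alpha\bar\delta(z),\qquad|T_sz-z|\le\alpha\bar\delta(z),\tag{7}$$

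and both left sides vanish off the cells. By lemma 1, this gives (6) at step $s+1$ on the outer cells and outside $\Omega$. At the remaining points, the left sides of (6) at step $s+1$ are at most $Ch\le\alpha^2/8\le\alpha\delta(z)$. This proves the claim.

The functions $\varphi_s$ vanish outside $L$. Since $w_er_e\le\frac12$, the quantity $\sup|\nabla\varphi_{s+1}-\nabla\varphi_s|$ is at least halved at each step. So $\varphi_s$ converges in $C^1$ to some $\varphi_\infty$. Put $\psi:=|z|^2/2+\varphi_\infty$, and define $\Delta_s$ as $\Delta$, with $\varphi_s$ in place of $\varphi_\infty$. Lemma 1, (6) and (7) give

$$\Delta_{s+1}(A_ez,A_ez')=\ell_e^2\,\Delta_s(z,z')\qquad(z,z'\in L),\tag{8}$$

$$\big|\Delta_{s+1}(z,z')-|z-z'|^2\big|\le C\alpha\,|z-z'|\,\big(|z-z'|+\bar\delta(z)\big)\qquad(z,z'\in\mathbb C).\tag{9}$$

Both relations pass to $\Delta$, and (8) yields a).

On separated pairs, (9) shows that $\Delta_{s+1}$ and $\Delta$ equal $(1+O(\alpha))|z-z'|^2$. A pair lying in a cell $L_e$ can be *pulled back* by $A_e^{-1}$, which at least doubles its distance. Distinct points thus become separated after finitely many pull-backs. Hence $\Delta_s$ and $\Delta$ are positive off the diagonal, and $\psi$ is strictly convex.

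*Part b).* We first show, with $C_0$ independent of $s$, that

$$|\Pi_sz-\Pi_sz'|\le(1+C_0\alpha)\sqrt{\Delta_s(z,z')}.\tag{10}$$

This is clear for $s=0$. For a separated pair, (7) gives

$$|T_sz-T_sz'|\in[1-2\alpha,\,1+2\alpha]\cdot|z-z'|.\tag{11}$$

So for such a pair, (10) at step $s+1$ follows from lemma 1 and (9) without any induction hypothesis. This fixes $C_0$. For a pair $A_e\zeta,A_e\zeta'$ in one cell, the left side at step $s+1$ is at most $\sqrt{w_e}\,r_e|\Pi_s\zeta-\Pi_s\zeta'|$. By (8), the bound is inherited with the same $C_0$.

Using (8) and (10) within cells, and (9) and (11) for separated pairs, we obtain for all pairs

$$|T_sz-T_sz'|\le(1+C\alpha)\sqrt{\Delta_{s+1}(z,z')}.\tag{12}$$

We now prove (2) for $\Delta_s$ by induction, with $\sqrt\kappa=1+C_1\alpha$ and $C_1$ independent of $s$. The case $s=0$ is the triangle inequality. At step $s+1$, a chain contained in one cell inherits the bound through (8), with the same $C_1$.

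Consider any other chain $z_0,\dots,z_p$, and let $\Lambda:=\sum_j\sqrt{\Delta_{s+1}(z_{j-1},z_j)}$. By (12), any two of the points $T_sz_j$ are within $(1+C\alpha)\Lambda$ of each other. If $\bar\delta(z_j)>0$, then $z_j$ lies in exactly one cell, and some $z_{j'}$ lies outside that cell. This pair is separated, so (11) gives $\bar\delta(z_j)\le|z_j-z_{j'}|\le2\Lambda$.

Thus $\bar\delta\le2\Lambda$ along the whole chain. Then (7) gives $|z_0-z_p|\le(1+C\alpha)\Lambda$, and (9) gives $\sqrt{\Delta_{s+1}(z_0,z_p)}\le(1+C\alpha)\Lambda$. This last constant does not involve $C_1$, and we take it as $C_1$. Letting $s\to\infty$ proves b).

*Part c).* For $z\ne z'$, put $W(z,z'):=\Delta(z,z')/|z-z'|^2$ and $R:=\bar\delta(z)/|z-z'|$. We claim that

$$|\ln W(z,z')|\le C\alpha\,(1+\ln\max(1,R)).\tag{13}$$

For $R\le1$ this follows from (9). If $R>1$, both points lie in a cell $L_e$. Pulling them back to $\zeta,\zeta'$ divides $W$ by $w_e$, and multiplies $R$ by $\bar\delta(\zeta)/\delta(\zeta)$. This factor is at most 1, and at most $\frac12$ when $\zeta$ lies in a central cell. Repeat until $R\le1$. Only pull-backs from central cells change $W$, and there are at most $1+\log_2R$ of them. This proves (13).

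Given $z',z''\ne z$, pull the three points back until no cell contains them all. Then $\bar\delta(z)\le\max(|z-z'|,|z-z''|)$, and (13) yields

$$\Big|\ln\frac{W(z,z')}{W(z,z'')}\Big|\le C\alpha\Big(1+\Big|\ln\frac{|z-z'|}{|z-z''|}\Big|\Big).\tag{14}$$

Both sides are unchanged by the pull-backs, so (14) holds for the original points.

Take a minimum spanning tree of $X$ for the usual distance. Define $\xi:X\to\mathbb C$ by requiring $\xi(v)-\xi(v')=\sqrt{W(v,v')}\,(v-v')$ on its edges. Let $z,z'\in X$ be at distance $r>0$. Each edge $vv'$ of the tree path joining them has length $\lambda r$ with $\lambda\le1$. One of its ends, say $v$, satisfies $\lambda r/2\le|v-z|\le Nr$. Applying (14) twice, through the pair $(z,v)$, and then Bernoulli's inequality, we get

$$\Big|\sqrt{W(v,v')/W(z,z')}-1\Big|\le(2N/\lambda)^{C\alpha}-1\le2C\alpha N/\lambda.$$

Summing over the fewer than $N$ edges of the path gives $|\xi(z)-\xi(z')|=(1+O(\alpha N^2))\sqrt{\Delta(z,z')}$, which proves c).

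*Part d).* Let $\xi$ map $V_s$ into a Euclidean space, with

$$\|\xi(z)-\xi(z')\|^2\le\Delta(z,z')\le\eta\,\|\xi(z)-\xi(z')\|^2.$$

For a word $\omega=e_1\dots e_t$ with $t\le s$, put $\xi_\omega:=\xi\circ A_{e_1}\circ\dots\circ A_{e_t}/(\ell_{e_1}\cdots\ell_{e_t})$. By a), $\xi_\omega$ obeys the same inequalities on $V_{s-t}$. Since $\Delta(0,1)=1$, the number $S_\omega:=\|\xi_\omega(0)-\xi_\omega(1)\|^2$ lies in $[1/\eta,1]$.

Let $t<s$ and $M:=\max_eS_{\omega e}$. Then $\xi_\omega$ sends the ends of each edge $e$ to points at most $\ell_e\sqrt M$ apart. The points $u_\pm$ are separated, so $\Delta(u_+,u_-)\ge8h^2\alpha^2$. In a Euclidean quadrilateral, the squared diagonals sum to at most the sum of the squared sides. Therefore

$$\|\xi_\omega(b)-\xi_\omega(b')\|^2\le16h^2\Big(M-\frac{\alpha^2}{2\eta}\Big).$$

The five edges on the real axis have total $\ell$-length $1-4h$. The triangle inequality and the convexity of the square now give

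$$S_\omega\le(1-4h)M+4h\Big(M-\frac{\alpha^2}{2\eta}\Big)=M-\frac{2\alpha^5}{\eta}.$$

Starting from the empty word and choosing a maximizing edge $s$ times yields $1\ge(1+2\alpha^5s)/\eta$. □

**Theorem 3.** *Let $0<\varepsilon\le1$ and $N\ge2$. There exist a quotient dissimilarity $D$ of order two and a constant $c=c(\varepsilon,N)>0$ such that:*

- *$D$ is aggregation invariant and obeys Huygens' weak principle;*
- *for all column weights $\rho$, we have $\mu(D;Q_\rho)\le1+\varepsilon$, and $\eta(D;X)\le1+\varepsilon$ for every set $X$ of at most $N$ profiles;*
- *for every $n\ge2$, there is a table with $n$ rows and three columns whose set $X$ of row profiles satisfies $\eta(D;X)\ge c\ln n$.*

*Proof:* Take for $\alpha$ a small absolute multiple of $\varepsilon/N^2$. Put $z_{kl}(q):=10(q_k-\frac12)+10\,\mathrm i\,(q_l-1)$ and

$$D(q,q'):=\frac1{200}\sum_{k,l}\rho_k\rho_l\,\Delta\big(z_{kl}(q),z_{kl}(q')\big).\tag{15}$$

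This dissimilarity has order two, so it is aggregation invariant. It has the form (3), where $G$ is the gradient on $Q_\rho$ of $\Psi:=\frac1{200}\sum_{k,l}\rho_k\rho_l\,\psi\circ z_{kl}$. Hence it obeys (1). The second point follows from theorem 2 b), c) and remark 1.

For the third point, let $\rho=(\frac13,\frac13,\frac13)$, and attach to $z\in L$ the profile

$$q(z):=\Big(\frac12+\frac x{10},\ \ 1+\frac y{10},\ \ \frac32-\frac{x+y}{10}\Big).$$

Then $z_{12}(q(z))=z$. The other eight points $z_{kl}(q(z))$ lie outside $L$, because $z_{kl}\in L$ requires $q_k\in[0.5,0.6]$ and $q_l\in[0.99,1.01]$. Consequently

$$\Delta(z,z')\le1800\,D(q(z),q(z'))\le\Delta(z,z')+C|z-z'|^2.$$

Let $e=[a,a+h]$. By theorem 2 a), each application of $A_e$ multiplies $\Delta(z,z')/|z-z'|^2$ by $1+\theta$. So, given $s$, we can choose $t$ so large that $\Delta\le1800\,D\le2\Delta$ on the finite set $A_e^tV_s$. On this set, $\Delta$ is a constant multiple of $\Delta$ on $V_s$. By theorem 2 d), the corresponding profiles have Euclidean defect at least $\alpha^5s$.

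Give these profiles equal weights with total $\frac12$, and let $\bar q$ be their mean. Add the profile $2\cdot\mathbf 1-\bar q\in Q_\rho$ with weight $\frac12$. The overall mean is $\mathbf 1$, so we have a table with at most $2\cdot9^s+1$ rows. Splitting rows gives any larger number of rows. As $s$ is arbitrary and $\eta\ge1$ always holds, the claim follows, with $c$ an absolute multiple of $\alpha^5$. □

## 3 Examples and comments

a) Theorem 1 b) is illustrated by Bavaud's "type $s$" dissimilarities, for which $F(q,q')=(q-q')(q^s-q'^s)/s$ with $s>0$. Put $f(q):=2q^{(1+s)/2}/(1+s)$. The Cauchy-Schwarz and arithmetic-geometric mean inequalities give, respectively,

$$(f(q)-f(q'))^2\le F(q,q')\le\frac{(1+s)^2}{4s}\,(f(q)-f(q'))^2.$$

Their Euclidean defect is thus bounded independently of the table, in contrast with (15).

b) Replacing $\Delta$ by $|z-z'|^2$ in (15) gives exactly $D^\chi$. By (6), $|\nabla\varphi_\infty|\le\alpha^2$, and hence $|D-D^\chi|\le\alpha^2\sqrt{D^\chi}$. The obstruction of theorem 3 therefore concerns *relative* errors between nearby rows, accumulated over many scales. Our constant $c$, of order $(\varepsilon/N^2)^5$, is small. We claim optimality for the growth in $n$, not for the dependence on $\varepsilon$, $N$ or $m$.

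c) The proof of theorem 1 c) shows that (1) and a finite metric defect force the doubling property. Up to constant factors, they force nothing more on bounded sets:

*For every bounded doubling metric space $(M,d)$, there are a simplex $Q_\rho$, a dissimilarity $D$ on it obeying (1) with $\mu(D;Q_\rho)<\infty$, and a copy of $M$ in $Q_\rho$ on which $D\asymp d^2$.*

Here $\asymp$ and $\gtrsim$ hide constants depending on $M$. Neither aggregation invariance nor a metric defect close to 1 is asserted. The use of the distance to an Assouad embedding follows Semmes (1996).

*Proof:* We may assume $M$ complete. By Assouad (1983), $(M,\sqrt d)$ is bi-Lipschitz equivalent to a compact set $E\subset\mathbb R^p$, so that $d(x,y)\asymp|x-y|^2$ on $E$. For $x\in\mathbb R^p$, write

$$\delta_x:=\operatorname{dist}(x,E),\qquad b_x:=|x|^2+\tfrac12\delta_x^2,\qquad\phi(x):=(b_x,\sqrt2\,x\otimes x).$$

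Apply (3) to $G(x,v):=(4b_xx,\ v-2\phi(x))$. Expanding gives

$$D\big((x,v),(y,v')\big)=D_0(x,y)+\big|(v-\phi(x))-(v'-\phi(y))\big|^2,$$

$$D_0(x,y)=|x-y|^4+|x-y|^2(\delta_x^2+\delta_y^2)-\tfrac14(\delta_x^2-\delta_y^2)^2.$$

Since $|\delta_x-\delta_y|\le|x-y|$, we have $\sqrt{D_0}\asymp\omega(x,y):=|x-y|(|x-y|+\delta_x)$. In particular, $D\asymp d^2$ on the bounded set $\{(x,\phi(x)):x\in E\}$, which an affine change of coordinates places inside some $Q_\rho$. By remark 1, it remains to show that $\Lambda:=\sum_j\omega(x_{j-1},x_j)$ dominates, up to a constant, the value of $\omega$ between the ends of any chain.

Consider a portion of the chain from $y$ to $y'$, all of whose points except possibly the last lie within $\delta_y/2$ of $y$. It contributes at least $\frac12\delta_y|y-y'|$ to $\Lambda$. If $|y-y'|>\delta_y$, its last step alone contributes at least $|y-y'|^2/4$. In both cases its contribution is $\gtrsim\omega(y,y')$.

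Cut the chain greedily into maximal such portions, at points $y_0,\dots,y_J$. If $J=1$ we are done. Otherwise, each portion but the last satisfies $|y_j-y_{j+1}|>\delta_{y_j}/2$. Writing $\pi y$ for a point of $E$ nearest to $y$, that portion contributes $\gtrsim d(\pi y_j,\pi y_{j+1})+\delta_{y_j}^2+\delta_{y_{j+1}}^2$. The triangle inequality for $d$ then gives

$$\Lambda\gtrsim\delta_{y_0}^2+|\pi y_0-\pi y_{J-1}|^2+\delta_{y_{J-1}}^2+|y_{J-1}-y_J|^2\gtrsim\omega(y_0,y_J).\qquad\square$$

## 4 Conclusion

For a continuous quotient dissimilarity obeying Huygens' weak principle, a bound on the metric defect guarantees an equally good Euclidean representation, obtained by transforming each quotient separately. This guarantee does not survive interactions between two columns, even when all subtables of a prescribed size are almost Euclidean. For each fixed $m\ge3$ and $\kappa>1$, the largest Euclidean defect on $n$ rows, among continuous dissimilarities obeying the principle with metric defect at most $\kappa$, is of order exactly $\ln n$. (For $m>3$, split a column in theorem 3.) The optimal rate when the number of columns grows with $n$ is not determined here.
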